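# Distributed Sensing over Orthogonal Rayleigh Fading Channels: Two Sufficiently Noisy Nodes Should Not Code, Three Nodes Should

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study $K$ sensor nodes that observe a Gaussian source in independent Gaussian noise and report to a fusion center over orthogonal channels with independent block fading. Each node has one channel use per sample, and only the fusion center knows the fading. We ask whether uncoded forwarding minimizes the expected mean-squared error among all codes of all block lengths. For two nodes in Rayleigh fading, we prove that it does so exactly when the observation SNRs are below a positive threshold. The threshold depends on the fading laws, and we do not compute it. For three or more nodes in Rayleigh fading, we prove that uncoded forwarding is strictly suboptimal at all SNRs. For more general fading laws with a density component, the first behavior occurs when every $K-1$ links have total diversity order at most one, and the second occurs otherwise. The converse rests on a dimension-free rigidity theorem: an encoder whose mutual information is close to that of the identity map, over a range of channel and side-information SNRs, is close to an isometry selected by a low-rate message.

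## I. Introduction

In distributed sensing, several nodes measure the same quantity and send their measurements to a fusion center. The simplest node amplifies its measurement and forwards it. A basic question is whether anything is lost by doing so.

For one Gaussian source on one Gaussian channel, nothing is lost [2]. The same holds for a symmetric sensor network with coherent multiple access [3]. With orthogonal channels of constant gain, separate source and channel coding is optimal, and uncoded forwarding is already strictly worse for two nodes [4]. Uncoded forwarding is nevertheless a standard model for orthogonal sensing under fading [5]. It needs no channel knowledge, whereas a code that exploits the correlation between nodes can fail when a link is weak. To our knowledge, it has not been known whether this robustness can make it optimal.

Dong [1] compared uncoded forwarding with per-node quantization, and with hybrids of the two, under a linear estimator whose weights sum to one. In homogeneous systems without fading, the coded scheme wins that comparison for $K\le2$ and loses it for large $K$. The outcome depends on the estimator. In the test-channel model of [1], a quantized measurement is distributed as a rescaled uncoded channel output, so the two schemes have the same minimum mean-squared error (MMSE).

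In this paper, we use independent block fading as in [1, Sec. VI-B], let the fusion center use the MMSE estimator, and compare uncoded forwarding with *every* code.

### A. Main Contributions

Let $m_j$ be the diversity order of link $j$, which equals one for Rayleigh fading. Under the assumptions of Section II, we prove the following.

1) *Exact optimality:* If $\sum_{j\ne k}m_j\le1$ for every $k$, then uncoded forwarding is optimal at all sufficiently small observation SNRs. The threshold does not depend on the block length, and the only optimal encoders are orthogonal maps (Theorem 2).

2) *Sharpness of the diversity condition:* If $\sum_{j\ne k}m_j>1$ for some $k$, then node $k$ alone can reduce the distortion by coding, at all observation SNRs (Theorem 3).

3) *Structure of good encoders:* An encoder whose mutual information nearly matches that of the identity map on a rectangle of SNRs is nearly a piecewise isometry. The error is linear in the mismatch and independent of the dimension (Theorem 1).

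### B. Related Works

The closest result is due to Estella Aguerri and Gündüz [6], building on Ng, Tian, Goldsmith and Shamai [7]. They showed that uncoded transmission is optimal for a single encoder whose decoder has Rayleigh-faded side information. The insight that fading can remove the benefit of binning is theirs. In their model, the side information is an uncoded copy of the source by assumption. Here it comes from other encoders, which may be designed to help decode one another. Ruling out such cooperation is the main difficulty of our converse.

For fixed rates, the Gaussian CEO problem was solved in [8], [9], and an estimation-theoretic proof is given in [10]. Lemmas 1 and 2 below are versions of the inequalities used there, with the remainder terms retained. Chen and Berger [11] studied fixed-rate distributed coding with encoder failures.

Decomposing a distribution by observing it in Gaussian noise, as we do in Theorem 1, is an idea from stochastic localization [12], [13]. A step in which a tight information budget forces a nearly scalar posterior covariance also appears in [14]. Our coding scheme belongs to the family of hybrid digital-analog Wyner–Ziv schemes [6], [15], [16]. Its quantization index is conveyed only through a rotation of the analog signal.

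### C. Organization

Section II gives the model. Section III derives an exact distortion formula for arbitrary codes, and Section IV describes nearly optimal encoders. Section V states when to code, and Section VI concludes. Proofs are in the Appendix.

*Notations*: Logarithms are natural. $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. We write $\mathsf m(\varphi|V)=\frac1n\mathbb E|\varphi-\mathbb E[\varphi|V]|^2$, where $n$ is the block length. In a formula, "noise" denotes a fresh standard Gaussian vector or matrix. Throughout, $Z_u=\sqrt u\,\theta+\text{noise}$ and $\mathcal K=\{1,\dots,K\}$.

## II. System Model

### A. Source Model and Channel Model

The source is $\theta\sim\mathcal N(0,\mathbf I_n)$, and there are $K\ge2$ nodes. Node $k$ observes
$$X_k=\rho_k\theta+\sigma_kN_k,\qquad \rho_k^2+\sigma_k^2=1,\tag{1}$$
with observation SNR $\beta_k=\rho_k^2/\sigma_k^2\in(0,\infty)$. It transmits $S_k\in\mathbb R^n$, and the fusion center receives
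$$Y_k=\sqrt{\Gamma_k}\,S_k+W_k.\tag{2}$$
The vectors $\theta,N_k,W_k$ are independent and standard Gaussian. We assume the following.

- **A1.** The channel SNRs $\Gamma_k\ge0$ are constant over the block, independent of each other and of the Gaussian vectors, and known only to the fusion center.
- **A2.** The law of each $\Gamma_k$ dominates a positive multiple of Lebesgue measure on some interval.

We say that link $k$ has *diversity order* $m_k\ge0$ if $\Pr(\Gamma_k\le x)/x^{m_k}$ stays between two positive constants as $x\downarrow0$. Rayleigh and Rician links have $m_k=1$, and Nakagami-$m$ links have $m_k=m$. A link that is blocked with positive probability has $m_k=0$. We also put $H_k=\max_{j\ne k}\Gamma_j$.

### B. Coding Model

A *code* consists of a block length $n$ and Borel maps $f_k:\mathbb R^n\to\mathbb R^n$, with $S_k=f_k(X_k)$ and $\mathbb E|S_k|^2\le n$. Node $k$ is *uncoded* if $f_k$ is the identity. To cover hybrid coding in the sense of [1], we call a code a *$\mathcal C$-code* if all nodes outside $\mathcal C\subseteq\mathcal K$ are uncoded. Every code is a $\mathcal K$-code.

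### C. Estimation Model

In the fading state $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_K)$, the distortion is $D(\boldsymbol\gamma)=\mathsf m(\theta|\mathbf Y)$, where $\mathbf Y=(Y_1,\dots,Y_K)$. The expected distortion is $\bar D=\mathbb ED(\boldsymbol\Gamma)$. When all nodes are uncoded, it equals
$$\bar D_{\rm Uncoded}=\mathbb E\frac1{1+\sum_ks_k(\Gamma_k)},\qquad s_k(\gamma)=\frac{\beta_k\gamma}{1+\beta_k+\gamma}.\tag{3}$$

## III. Distortion of Coded Sensing Systems

### A. An Exact Distortion Formula

An *observation* at SNR $\beta$ is the output $V$ of an arbitrary channel whose input is $X=\rho\theta+\sigma N$ as in (1), with $\rho^2/\sigma^2=\beta$. Several observations are *separate* if their vectors $N$ and the randomness of their channels are independent. Given a *nominal precision* $s\ge0$, define
$$\zeta=\sqrt\beta\,\mathbb E[N|\theta,V],\qquad \xi=\zeta+s\theta,\qquad \delta=\tfrac1n\mathbb E|\zeta|^2-s.\tag{4}$$
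Thus $\zeta$ is the score of $V$, and $\delta$ is its Fisher information per sample in excess of $s$.

For an uncoded node with $s=s_k(\gamma)$, we have $\delta=0$, and $\xi$ is a function of $V$ alone. The same holds for $V=Z_u$ with $s=u$.

**Lemma 1.** *Let $\mathbf V=(V_1,\dots,V_p)$ be separate observations whose nominal precisions sum to $s$. Then*
$$(1+s)^2\Big(\mathsf m(\theta|\mathbf V)-\frac1{1+s}\Big)=\mathsf m\Big(\sum_i\xi_i\Big|\mathbf V\Big)-\sum_i\delta_i.\tag{5}$$

*Proof:* See Appendix B. ∎

Hence coding can gain only through the $\delta_i$. It loses whenever the fusion center cannot compute $\sum_i\xi_i$.

### B. The Cost of Excess Fisher Information

To measure how much side information is needed to compute $\xi$, put
$$a(u)=\mathsf m(\xi|V,Z_u),\qquad A=\int_0^\infty\frac{a(u)}{(1+s+u)^2}\,du.\tag{6}$$

**Lemma 2.** *Let $V$ be an observation at SNR $\beta$ with $I(X;V)<\infty$. For $\gamma\ge0$, take $s=\beta\gamma/(1+\beta+\gamma)$ and $r=\frac2nI(X;V)-\log(1+\gamma)$. Then*
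$$\tfrac2nI(\theta;V)=\log(1+s)+\frac{\delta}{1+s}-A,\tag{7}$$
$$\delta\le\beta\,\big(A+\max(r,0)\big).\tag{8}$$

*Proof:* See Appendix C. ∎

Write $\xi_k$, $\delta_k(\gamma)$ and $A_k(\gamma)$ for these quantities when $V=Y_k$ and $\Gamma_k=\gamma$. The power constraint gives $r\le0$. By (8),
$$\ell_k(\gamma):=2\beta_kA_k(\gamma)-\delta_k(\gamma)\ \ge\ \max\{\beta_kA_k(\gamma),\,|\delta_k(\gamma)|\}.\tag{9}$$

## IV. Structure of Nearly Optimal Encoders

### A. Rigidity

The scheme in Section V-B shows that a highly nonlinear encoder can perform almost like the identity map. The appropriate comparison class is therefore larger than the linear maps.

**Definition 1.** Let $X\sim\mathcal N(0,\mathbf I_n)$. A map $f$ is *$\varepsilon$-piecewise isometric* if there are a random variable $U$, generated from $X$ by some channel, an orthogonal matrix $O(U)$ and a vector $b(U)$ such that
$$I(X;U)+\mathbb E|f(X)-O(U)X-b(U)|^2\le n\varepsilon.\tag{10}$$

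Let $Y=\sqrt\gamma f(X)+\text{noise}$ and $G_t=\sqrt tX+\text{noise}$, and define
$$\Phi(\gamma,t)=\tfrac2nI(X;Y,G_t)-\log(1+\gamma+t).\tag{11}$$
This function vanishes when $f$ is an isometry.

**Theorem 1.** *For every compact interval $\mathcal I\subset(0,\infty)$ of positive length, there is a constant $C$ with the following property. For every $n$, every Borel map $f:\mathbb R^n\to\mathbb R^n$ with $\mathbb E|f(X)|^2<\infty$ is $C\varepsilon$-piecewise isometric, where*
$$\varepsilon=\int_{\mathcal I}\int_1^2|\Phi(\gamma,t)|\,dt\,d\gamma.$$

*Proof:* The second derivatives of $\Phi$ show that $f$ is nearly an isometry under each posterior distribution. Two independent receivers find nearly the same isometry, and this forces it to carry little information about $X$. The details are in Appendix D. ∎

The next lemma connects Theorem 1 with (9).

**Lemma 3.** *If $\beta_k\le1$, the function $\Phi$ of the encoder $f_k$ satisfies $|\Phi(\gamma,t)|\le(4+\gamma)\ell_k(\gamma)/\beta_k$ for $\gamma>0$ and $1\le t\le2$.*

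*Proof:* See Appendix C. ∎

### B. Weak Links

Over a weak link, a piecewise isometric encoder can do little more than supply weak Gaussian side information.

**Lemma 4.** *Suppose a node with observation SNR $\beta\le1$ uses an $\varepsilon$-piecewise isometric encoder. Let $Y$ be its channel output at SNR $\gamma\in[0,1]$.*

*(a) The observation $V=(Y,U)$, with nominal precision $\beta\gamma/(1+\beta+\gamma)$, satisfies $\mathsf m(\xi|V)\le2\beta\varepsilon$ and $\delta\le4\beta\varepsilon$.*

*(b) There is an observation $\Omega$, not depending on $\gamma$, with*
$$2I(\theta;\Omega)\le\mathbb E|\zeta_\Omega|^2\le12n\beta\varepsilon,$$
*such that $(Y,U)$ can be simulated, with its correct joint law with $\theta$, from $\Omega$ and $Z_{3\rho^2\gamma}$.*

*Proof:* See Appendix E. ∎

## V. To Code or Not to Code

### A. When the Uncoded Scheme Is Optimal

**Theorem 2.** *Assume A1 and A2, and let $\mathcal C\subseteq\mathcal K$ satisfy*
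$$\liminf_{x\downarrow0}\frac{\Pr(H_k\le x)}{x}>0\qquad\text{for all }k\in\mathcal C.\tag{12}$$
*There are $\beta_0,c>0$, depending only on $K$ and the fading laws, such that the following holds whenever $\max_k\beta_k\le\beta_0$. For every $\mathcal C$-code of every block length, there are $\varepsilon_k\ge0$ such that $f_k$ is $\varepsilon_k$-piecewise isometric and*
$$\bar D\ \ge\ \bar D_{\rm Uncoded}+c\sum_k\beta_k\varepsilon_k.\tag{13}$$
*In particular, $\bar D\ge\bar D_{\rm Uncoded}$, with equality if and only if each $f_k$ equals an orthogonal linear map almost everywhere.*

*Proof:* By Lemmas 1 and 2, node $k$ gains at most $\beta_kA_k$. Theorem 1 and Lemma 4 show that the other nodes cannot help much in computing $\xi_k$ when their links are weak. Under (12), such states are frequent enough to cost a constant multiple of $A_k$, which exceeds the gain when $\beta_k$ is small. The details are in Appendix F. ∎

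### B. When Coding Is Better

Consider the following *rotation scheme*. Node $k$ quantizes $X_k$ at a low rate, scales the quantization error to full power, and rotates it by a matrix chosen by the quantization index. No power is spent on the index. The fusion center finds it by testing which rotation aligns $Y_k$ with the signals of the other nodes, which remain uncoded.

**Theorem 3.** *Assume A1, and put $T=\sum_{j\ne k}s_j(\Gamma_j)$. Some $\{k\}$-code achieves $\bar D<\bar D_{\rm Uncoded}$ if*
$$\limsup_{y\downarrow0}\frac{\Pr(T\le y)}y<\mathbb E\left[\frac{(1+\Gamma_k)\,s_k'(\Gamma_k)}{(1+T+s_k(\Gamma_k))^2}\,\mathbf 1\{\Gamma_k>0\}\right].\tag{14}$$
*In particular, this holds at all observation SNRs if $\Pr(\Gamma_k>0)>0$ and $\Pr(H_k\le x)=o(x)$ as $x\downarrow0$.*

*Proof:* See Appendix G. ∎

### C. The Diversity Condition

**Corollary 1.** *Assume A1 and A2, and let link $j$ have diversity order $m_j$. Fix $\mathcal C\subseteq\mathcal K$.*

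- *If $\sum_{j\ne k}m_j\le1$ for all $k\in\mathcal C$, then the uncoded scheme is optimal among $\mathcal C$-codes at all sufficiently small observation SNRs.*
- *Otherwise, it is strictly suboptimal among $\mathcal C$-codes at all observation SNRs.*

*Proof:* By independence, $\Pr(H_k\le x)$ is of order $x^{\sum_{j\ne k}m_j}$. Apply Theorems 2 and 3. ∎

We have the following consequences.

1) *Rayleigh or Rician fading.* For $K=2$ and small observation SNRs, (3) is the minimum expected distortion over all codes. For $K\ge3$, it never is.

2) *Blockage.* If every link satisfies A2 and is blocked with positive probability, then for every $K$ the uncoded scheme is optimal at small observation SNRs.

3) *Hybrid coding.* At small observation SNRs, whether a single node can gain by coding is decided by the diversity of the *other* links.

**Remark 1.** The SNR restriction in Theorem 2 cannot be removed. Consider two Rayleigh links with means $P_1,P_2$, and take $k=1$. The left side of (14) is $1/(\rho_2^2P_2)$. Since $1+\beta_1+\gamma\le(1+\beta_1)(1+\gamma)$, coding is better whenever
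$$\rho_1^2\rho_2^2\,P_2\,\mathbb E\frac1{1+\Gamma_1}>(1+\beta_1+\beta_2)^2.\tag{15}$$
For $P_1=P_2=P\to\infty$, the left side grows like $\rho_1^2\rho_2^2\log P$. Hence $\beta_0$ must depend on the fading laws.

## VI. Conclusion

Fading can make uncoded forwarding exactly optimal on orthogonal channels, even when all nodes are free to code. At low observation SNR, the deciding quantity is the total diversity that remains after one link is removed. In Rayleigh fading, the boundary lies between two and three nodes.

The threshold $\beta_0$ produced by our proof is small and has not been optimized. For two Rayleigh links, we have not determined the boundary between Theorem 2 and (15). In particular, we do not know whether low channel SNR alone makes uncoded forwarding optimal. The improvement in Theorem 3 is strict, but it uses long blocks and may be small.

## Appendix

### A. Standard Facts

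**(F1)** [17], [18, Thm. 2]. Let a vector with finite second moment be observed in standard Gaussian noise, with coordinate $i$ at SNR $\lambda_i>0$. Let $I$ be the mutual information and $\Sigma$ the posterior covariance. Then $2\,\partial I/\partial\lambda_i=\mathbb E\Sigma_{ii}$ and $\partial\,\mathbb E\Sigma_{ii}/\partial\lambda_j=-\mathbb E\Sigma_{ij}^2$.

Integrating the first identity has two consequences. Since $I(Z_u;V)\uparrow I(\theta;V)$,
$$\tfrac2nI(\theta;V)=\int_0^\infty\Big(\frac1{1+u}-\mathsf m(\theta|V,Z_u)\Big)du.\tag{16}$$
Also, if $\varphi'=\varphi+\text{noise}$, then
$$n\,\mathsf m(\varphi|\varphi',V)\le2I(\varphi;\varphi'|V)\le n\,\mathsf m(\varphi|V).\tag{17}$$

**(F2)** If $Y=\sqrt\gamma S+\text{noise}$, then
$$h(Y|V)\ge\frac n2\log\frac{2\pi e}{1-\gamma\,\mathsf m(S|Y,V)}.$$
This is Stam's isoperimetric inequality [19, Ch. 17] combined with Jensen's inequality. The denominator is the average Fisher information of $Y$ per coordinate [17].

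**(F3)** If $X$ is standard Gaussian and $U-X-G_t$ is a Markov chain, then $I(U;G_t)\le\frac t{1+t}I(U;X)$. This follows from the conditional entropy power inequality and the concavity of the logarithm.

**(F4)** The Donsker–Varadhan inequality states that $\mathbb E_P\varphi\le D(P\|Q)+\log\mathbb E_Qe^\varphi$. In particular, if $Q=\mathcal N(\mu,v\mathbf I)$, then the squared distance from the mean of $P$ to $\mu$ is at most $2vD(P\|Q)$.

### B. Proof of Lemma 1

The Gaussian vector $\psi_0=-\theta+\sum_i\sqrt{\beta_i}N_i$ is uncorrelated with every $X_i$, so it is independent of $\mathbf V$. Put
$$\psi=\mathbb E[\psi_0|\theta,\mathbf V]=-\theta+\sum_i\zeta_i.$$
Then $\mathbb E[\psi|\mathbf V]=0$. Given $\theta$, the $\zeta_i$ are independent with mean zero. Hence $\mathbb E\langle\psi,\theta\rangle=-n$ and $\mathbb E|\psi|^2=n(1+s+\sum_i\delta_i)$.

Since $\sum_i\xi_i=\psi+(1+s)\theta$, the error in estimating this sum from $\mathbf V$ is $\psi+(1+s)(\theta-\mathbb E[\theta|\mathbf V])$. Expanding its square gives
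$$\mathsf m\Big(\sum_i\xi_i\Big|\mathbf V\Big)=\Big(1+s+\sum_i\delta_i\Big)-2(1+s)+(1+s)^2\mathsf m(\theta|\mathbf V),$$
which is (5). ∎

### C. Proofs of Lemmas 2 and 3

*Lemma 2.* Lemma 1, applied to $(V,Z_u)$, gives
$$\mathsf m(\theta|V,Z_u)=\frac1{1+s+u}+\frac{a(u)-\delta}{(1+s+u)^2}.\tag{18}$$
Inserting this in (16) proves (7).

Let $v=1/(1+\beta+\gamma)$. By (4),
$$\mathsf m(X|V,\theta)=\sigma^2\Big(1-\frac{s+\delta}\beta\Big)=v-\frac\delta{\beta(1+\beta)}.\tag{19}$$
We have $I(X;V,\theta)=I(X;\theta)+I(X;V)-I(\theta;V)$ and $(1+\beta)(1+\gamma)v=1+s$. Together with (7), these give
$$\tfrac2nI(X;V,\theta)+\log v=r+A-\frac\delta{1+s}.\tag{20}$$
By the Gaussian rate-distortion bound, the left side is at least
$$-\log\frac{\mathsf m(X|V,\theta)}v\ \ge\ 1-\frac{\mathsf m(X|V,\theta)}v=\frac{\delta}{\beta(1+\beta)v}.$$
If $\delta>0$, the last expression is at least $\delta/\beta$, so $\delta\le\beta(r+A)$. If $\delta\le0$, (8) is trivial. ∎

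*Lemma 3.* Drop the index $k$. Since $\theta/\sigma$ has the same joint law with $X$ as $G_\beta$, (20) gives $\Phi(\gamma,\beta)\le A+|\delta|$.

Let $M=\mathsf m(X|Y,G_t)$ and $v=1/(1+\gamma+t)$. By (F1) and the Cauchy–Schwarz inequality,
$$\partial_t\Phi=M-v,\qquad \partial_t(M-v)\le-(M+v)(M-v).$$
Thus $M-v$ cannot increase while it is positive. By (19), $M-v\le|\delta|/\beta$ for all $t\ge\beta$.

For $t\in[1,2]$, (9) now gives $\Phi\le A+|\delta|+2|\delta|/\beta\le4\ell/\beta$. The rate-distortion bound gives $\Phi\ge1-M/v\ge-(3+\gamma)\ell/\beta$. ∎

### D. Proof of Theorem 1

Constants $C$ depend only on $\mathcal I$. Write $S=f(X)$, $G=G_t$, $\mathcal Y=(Y,G)$ and $v=1/(1+\gamma+t)$. Given $\mathcal Y$, let $\hat X,\hat S$ be the conditional means, $\Sigma_X,\Sigma_S$ the conditional covariances, and $B=\operatorname{Cov}(S,X|\mathcal Y)$. By (F1), with subscripts on $\Phi$ denoting derivatives,
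$$\tfrac1n\mathbb E\operatorname{tr}\Sigma_X=v+\Phi_t,\qquad \tfrac1n\mathbb E\operatorname{tr}\Sigma_S=v+\Phi_\gamma,$$
$$\tfrac1n\mathbb E|\Sigma_X|^2=v^2-\Phi_{tt},\quad \tfrac1n\mathbb E|\Sigma_S|^2=v^2-\Phi_{\gamma\gamma},\quad \tfrac1n\mathbb E|B|^2=v^2-\Phi_{\gamma t}.\tag{21}$$
These derivatives are locally bounded, because $t\Sigma_X$ and $\gamma\Sigma_S$ are conditional covariances of standard Gaussian noise vectors.

**Step 1: Choosing a good point $(\gamma,t)$.** We introduce three nonnegative functions.

The first is $q_1=\Phi+\Phi_t/v$. Direct calculation gives
$$\mathbb E\,D\big(P_{X|\mathcal Y}\,\|\,\mathcal N(\hat X,v\mathbf I)\big)=nq_1/2.\tag{22}$$

The second is $q_2=\Phi-\gamma\Phi_\gamma/(1-\gamma v)$. By (11), $\frac2nh(Y|G)=\log\frac{2\pi e}{1-\gamma v}+\Phi$. For any Markov chain $U-X-\mathcal Y$, (F2) and $\log x\le x-1$ then give
$$\tfrac2nI(U;Y|G)\le q_2+\frac\gamma{1-\gamma v}\big(\mathsf m(S|\mathcal Y)-\mathsf m(S|\mathcal Y,U)\big).\tag{23}$$
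Taking $U$ constant shows that $q_2\ge0$.

The third is $q_3=\Phi_{\gamma t}-\Phi_{tt}-\Phi_{\gamma\gamma}-v\Phi_t-v\Phi_\gamma$. Choose measurably a singular value decomposition $B=\sum_{i=1}^nd_iy_ix_i^{\rm T}$, and put
$$O=\sum_iy_ix_i^{\rm T},\qquad e=S-\hat S-O(X-\hat X),\qquad \mu_i=\tfrac12\big(x_i^{\rm T}\Sigma_Xx_i+y_i^{\rm T}\Sigma_Sy_i\big).$$
Then $0\le d_i\le\mu_i$ and $\mathbb E[|e|^2|\mathcal Y]=2\sum_i(\mu_i-d_i)$. For $0\le d\le\mu$,
$$v(\mu-d)\le\mu(\mu-d)+\tfrac12(\mu-d)^2+\tfrac12(\mu-v)^2\le2\big[\mu^2-d^2+(\mu-v)^2\big].$$
By convexity,
$$\sum_i\big[\mu_i^2-d_i^2+(\mu_i-v)^2\big]\le\frac{|\Sigma_X|^2+|\Sigma_S|^2+|\Sigma_X-v\mathbf I|^2+|\Sigma_S-v\mathbf I|^2}2-|B|^2.$$
By (21), the right side has expectation $nq_3$. Hence $\mathbb E|e|^2\le4nq_3/v$.

Each $q_i$ is a linear differential expression in $\Phi$ with smooth coefficients. Integrate $q_1+q_2+q_3$ against a fixed smooth probability density supported in the interior of $\mathcal I\times[1,2]$. Integration by parts bounds the result by $C\varepsilon$. We can therefore fix, for the rest of the proof, a point at which
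$$q_1+q_2+\tfrac1n\mathbb E|e|^2\le C\varepsilon.\tag{24}$$

**Step 2: What can be decoded carries little information.** We claim that every Markov chain $U-X-\mathcal Y$ satisfies
$$I(X;U)\le C\big(n\varepsilon+I(X;U|\mathcal Y)\big).\tag{25}$$
We may assume that the right side is finite, and then so is $I(X;U)$. By (22),
$$\kappa_U:=\mathbb E\,D\big(P_{X|\mathcal Y,U}\,\|\,\mathcal N(\hat X,v\mathbf I)\big)=nq_1/2+I(X;U|\mathcal Y).\tag{26}$$
Since $S-\hat S=e+O(X-\hat X)$, (F4) gives
$$n\big(\mathsf m(S|\mathcal Y)-\mathsf m(S|\mathcal Y,U)\big)=\mathbb E\big|\mathbb E[S-\hat S|\mathcal Y,U]\big|^2\le2\mathbb E|e|^2+4v\kappa_U.$$
By (23) and (24), $I(U;Y|G)\le C(n\varepsilon+I(X;U|\mathcal Y))$. Finally, (F3) gives
$$I(X;U)\le(1+t)I(X;U|G)=(1+t)\big(I(U;Y|G)+I(X;U|\mathcal Y)\big),$$
which proves (25).

**Step 3: Two receivers find the same isometry.** Let $\mathcal Y'=(Y',G')$ be a conditionally independent copy of $\mathcal Y$ given $X$. Define $O'$ and $e'$ from it in the same way. With $\Delta=O-O'$, we have $e'-e=\Delta X+w$, where $w$ is a function of $(\mathcal Y,\mathcal Y')$.

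Let $P$ be the law of $(\mathcal Y,X,\mathcal Y')$. Define $Q$ by keeping the law of $\mathcal Y$, drawing $X\sim\mathcal N(\hat X,v\mathbf I)$, and setting
$$Y'=\sqrt\gamma\big(\hat S+O(X-\hat X)\big)+\text{noise},\qquad G'=\sqrt tX+\text{noise}.$$
Then $D(P\|Q)=nq_1/2+\gamma\,\mathbb E|e|^2/2\le Cn\varepsilon$.

Under $Q$, the law of $X$ given $(\mathcal Y,\mathcal Y')$ is Gaussian with covariance $v_2\mathbf I$, where $v_2=1/(1+2\gamma+2t)\le1/3$. The singular values of $\Delta$ are at most $2$, so
$$\log\mathbb E_Q\big[\exp(-|\Delta X+w|^2)\,\big|\,\mathcal Y,\mathcal Y'\big]\le-\tfrac12\log\det(\mathbf I+2v_2\Delta^{\rm T}\Delta)\le-\tfrac{v_2}4|\Delta|^2.$$
Apply (F4) conditionally on $(\mathcal Y,\mathcal Y')$, average under $P$, and use the chain rule for relative entropy. This gives
$$\tfrac{v_2}4\,\mathbb E|O-O'|^2\le\mathbb E|e'-e|^2+D(P\|Q)\le Cn\varepsilon.\tag{27}$$

**Step 4: Describing the matrix.** Let $U_1=O'+\text{noise}$, so that $U_1-X-\mathcal Y$ is a Markov chain. By (17) and (27),
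$$I(X;U_1|\mathcal Y)\le I(O';U_1|\mathcal Y)\le\tfrac12\mathbb E|O'-O|^2\le Cn\varepsilon.$$
By (25), $I(X;U_1)\le Cn\varepsilon$. Since $I(\mathcal Y;U_1)\le I(X;U_1)$,
$$I(O';U_1)=I(\mathcal Y;U_1)+I(O';U_1|\mathcal Y)\le Cn\varepsilon.$$
By (17) again, $\mathsf m(O'|U_1)\le C\varepsilon$.

Let $\hat O=\hat O(U_1)$ be an orthogonal matrix nearest to $\mathbb E[O'|U_1]$. Then $|\hat O-O'|\le2|\mathbb E[O'|U_1]-O'|$. With (27), we obtain $\mathbb E|\hat O-O|^2\le Cn\varepsilon$.

**Step 5: Describing the offset.** Put $\varphi=S-\hat OX$, and now let $\Delta=O-\hat O$. Then
$$\varphi-(\hat S-\hat O\hat X)=e+\Delta(X-\hat X).$$
For a fixed matrix $\Delta$ with singular values at most $2$, and $g\sim\mathcal N(0,v\mathbf I)$,
$$\log\mathbb E\exp\big(|\Delta g|^2/(16v)\big)=-\tfrac12\log\det(\mathbf I-\Delta^{\rm T}\Delta/8)\le|\Delta|^2/8.$$
Applying (F4) conditionally on $(\mathcal Y,U_1)$ gives
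$$\mathbb E|\Delta(X-\hat X)|^2\le16v\big(\kappa_{U_1}+\mathbb E|\Delta|^2/8\big)\le Cn\varepsilon.$$
Hence $\mathsf m(\varphi|\mathcal Y,U_1)\le C\varepsilon$.

Let $U_2=\varphi+\text{noise}$ and $U=(U_1,U_2)$. Since $\varphi$ is a function of $(X,U_1)$, the chain $U-X-\mathcal Y$ is Markov, and (17) gives $I(X;U_2|\mathcal Y,U_1)\le Cn\varepsilon$. By Step 4 and (25), $I(X;U)\le Cn\varepsilon$. With $b(U)=\mathbb E[\varphi|U]$, a last application of (17) gives
$$\mathbb E|S-\hat OX-b(U)|^2\le2I(X;U_2|U_1)\le Cn\varepsilon.$$
This is (10) with $C\varepsilon$ in place of $\varepsilon$. ∎

### E. Proof of Lemma 4

Write $O=O(U)$, $b=b(U)$ and $e=f(X)-OX-b$.

(a) Let $P$ be the law of $(\theta,X,U,Y)$. Under $Q$, let $(\theta,X)$ and $U$ keep their marginal laws but be independent, and let $Y=\sqrt\gamma(OX+b)+\text{noise}$. Then
$$D(P\|Q)=I(X;U)+\tfrac\gamma2\mathbb E|e|^2\le n\varepsilon.$$
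Under $Q$, the law of $X$ given $(\theta,V)$ is $\mathcal N(\mu,v\mathbf I)$, where
$$v=\frac1{1+\beta+\gamma},\qquad \mu=v\big[(1+\beta)\rho\theta+\sqrt\gamma\,O^{\rm T}(Y-\sqrt\gamma\,b)\big].$$
By (F4), $\hat X=\mathbb E_P[X|\theta,V]$ satisfies $\mathbb E|\hat X-\mu|^2\le2vn\varepsilon$.

Now $\xi=\rho(1+\beta)(\hat X-\rho\theta)+s\theta$. In $\xi-\rho(1+\beta)(\hat X-\mu)$, the coefficient of $\theta$ is $\beta(1+\beta)v-\beta+s=0$. This difference is therefore a function of $V$, and
$$\mathsf m(\xi|V)\le2\beta(1+\beta)v\varepsilon\le2\beta\varepsilon.$$
It follows that $A\le2\beta\varepsilon$. Also $r\le2\varepsilon$, because $I(X;V)\le I(X;Y)+I(X;U)$. Thus (8) gives $\delta\le4\beta\varepsilon$.

(b) Put
$$\tilde e=\sqrt3\,e+\text{noise},\qquad \tilde N=\sqrt3\,N+\text{noise},\qquad \Omega=(U,\tilde e,\tilde N).$$
By (17), $I(X;U,\tilde e)\le\frac32n\varepsilon$.

The vector $N'=2(N-\mathbb E[N|\tilde N])$ is standard Gaussian, and $\theta,N',\tilde N$ are independent. Moreover,
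$$X=(\rho\theta+\tfrac\sigma2N')+\sigma\,\mathbb E[N|\tilde N].$$
Thus $\Omega$ is an observation at SNR $4\beta$, with noise vector $N'$. By (F4),
$$\mathbb E|\zeta_\Omega|^2\le8\beta\,I(N';\theta,\Omega)=8\beta\,I(N';U,\tilde e\,|\,\theta,\tilde N)\le8\beta\,I(X;U,\tilde e)\le12n\beta\varepsilon.$$
Equation (7) with $s=0$ gives $2I(\theta;\Omega)\le\mathbb E|\zeta_\Omega|^2$.

Finally, the vector
$$O\big(Z_{3\rho^2\gamma}/\sqrt3+\sigma\sqrt{\gamma/3}\,\tilde N\big)+\sqrt\gamma\,b+\sqrt{\gamma/3}\,\tilde e$$
equals $\sqrt\gamma f(X)$ plus white Gaussian noise that is independent of $(\theta,N,U)$. The noise variance is $(1+\sigma^2\gamma+\gamma)/3\le1$. Adding independent noise to make the variance one simulates $Y$. ∎

### F. Proof of Theorem 2

Constants $C$ depend only on $K$ and the fading laws. Assume $\beta_0\le1/(3K)$. The functions $\delta_k$ and $A_k$ are bounded, since $\mathbb E|\zeta_k|^2\le n\beta_k$. Put
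$$L=\sum_k\mathbb E\,\ell_k(\Gamma_k),\qquad R(\boldsymbol\gamma)=\mathsf m\Big(\sum_k\xi_k\Big|\mathbf Y\Big),\qquad s=\sum_ks_k(\gamma_k).$$
By Lemma 1,
$$D(\boldsymbol\gamma)-\frac1{1+s}=\frac{R(\boldsymbol\gamma)-\sum_k\delta_k(\gamma_k)}{(1+s)^2}.\tag{28}$$
By A2, Lemma 3 and Theorem 1, each $f_j$ is $\varepsilon_j$-piecewise isometric, with
$$\sum_j\beta_j\varepsilon_j\le CL.\tag{29}$$

Generate the variables $U_j$ and $\Omega_j$ of Lemma 4 with independent randomness for different nodes. Fix $k\in\mathcal C$, and write $\mathbf U=(U_j)_{j\ne k}$ and $\boldsymbol\Omega=(\Omega_j)_{j\ne k}$. Define
$$\tilde a(\gamma_k,u)=\mathsf m(\xi_k|Y_k,Z_u,\boldsymbol\Omega),$$
which is nonincreasing in $u$.

**Step 1: Revealing $\boldsymbol\Omega$ removes little of $A_k$.** Let $J=\frac1n\mathbb E|\sum_{j\ne k}\zeta_{\Omega_j}|^2$. The summands are orthogonal, so $J\le CL$ by Lemma 4(b) and (29). Apply Lemma 1 to $(Y_k,Z_u,\boldsymbol\Omega)$, giving each $\Omega_j$ nominal precision zero. Using $|x+y|^2\le2|x|^2+2|y|^2$, we get
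$$\mathsf m(\theta|Y_k,Z_u,\boldsymbol\Omega)\le\frac1{1+s_k+u}+\frac{2\tilde a(\gamma_k,u)+J-\delta_k}{(1+s_k+u)^2}.$$
Subtract this from (18) with $V=Y_k$, integrate over $u$, and use (16):
$$A_k(\gamma_k)\le2\int_0^\infty\frac{\tilde a(\gamma_k,u)}{(1+u)^2}\,du+J+\tfrac2nI(\theta;\boldsymbol\Omega|Y_k).$$
By conditional independence and Lemma 4(b), the last term is at most $\frac2n\sum_{j\ne k}I(\theta;\Omega_j)\le J$. Substituting $x=u/(1+u)\le u$ and using monotonicity gives
$$A_k(\gamma_k)\le2\int_0^1\tilde a(\gamma_k,x)\,dx+CL.\tag{30}$$

**Step 2: The fusion center pays for $\tilde a$ when the other links are weak.** Consider a state with $h=\max_{j\ne k}\gamma_j\le1$. Let $\xi_j'$ and $\delta_j'$ belong to the observation $(Y_j,U_j)$. Revealing $\mathbf U$ cannot increase the distortion. Comparing (28) with Lemma 1 for the enlarged observations gives
$$\mathsf m\Big(\xi_k+\sum_{j\ne k}\xi_j'\,\Big|\,\mathbf Y,\mathbf U\Big)\le R(\boldsymbol\gamma)+\sum_{j\ne k}\big(\delta_j'-\delta_j(\gamma_j)\big).$$
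By Lemma 4(a) and (29), both $\sum_{j\ne k}\delta_j'$ and $\mathsf m(\sum_{j\ne k}\xi_j'|\mathbf Y,\mathbf U)$ are at most $CL$. With (9), this yields
$$\mathsf m(\xi_k|\mathbf Y,\mathbf U)\le2R(\boldsymbol\gamma)+2\sum_j\ell_j(\gamma_j)+CL.$$

Since $\sum_{j\ne k}3\rho_j^2\gamma_j\le h$, separate Gaussian observations of $\theta$ at the SNRs $3\rho_j^2\gamma_j$ can be simulated from $Z_h$. By Lemma 4(b), $(Y_j,U_j)_{j\ne k}$ can then be simulated from $(\boldsymbol\Omega,Z_h)$. The joint law with $(\theta,Y_k)$ is preserved, because $Y_k$ is conditionally independent of all these variables given $\theta$. Since $\xi_k$ is a function of $(\theta,Y_k)$,
$$\tilde a(\gamma_k,h)\le\mathsf m(\xi_k|\mathbf Y,\mathbf U)\le2R(\boldsymbol\gamma)+2\sum_j\ell_j(\gamma_j)+CL.\tag{31}$$

**Step 3: Averaging over the fading.** By (12), there is $\kappa>0$ such that $\Pr(H_k\le x)\ge\kappa x$ on $[0,1]$. Integrating over level sets shows that every nonnegative nonincreasing function $g$ satisfies
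$$\mathbb E\big[g(H_k)\mathbf 1\{H_k\le1\}\big]\ge\kappa\int_0^1g(x)\,dx.$$
Since $H_k$ is independent of $\Gamma_k$, (30) and (31) give
$$\mathbb EA_k(\Gamma_k)\le C\big(\mathbb ER(\boldsymbol\Gamma)+L\big).\tag{32}$$
This also holds for $k\notin\mathcal C$, because $A_k=0$ for an uncoded node.

**Step 4: Conclusion.** Since $s\le K\beta_0\le1/3$, we have $(1+s)^{-2}\ge\frac12$ and $1-(1+s)^{-2}\le2K\beta_0$. Substitute $-\delta_k=\ell_k-2\beta_kA_k$ and $|\delta_k|\le\ell_k$ in (28), and use (32):
$$\begin{aligned}\bar D-\bar D_{\rm Uncoded}&\ge\tfrac12\mathbb ER+(1-2K\beta_0)L-2\beta_0\sum_k\mathbb EA_k(\Gamma_k)\\&\ge\big(\tfrac12-C\beta_0\big)\mathbb ER+(1-C\beta_0)L.\end{aligned}$$
For $\beta_0\le1/(2C)$, the right side is at least $L/2$. Now (29) proves (13).

If $\bar D=\bar D_{\rm Uncoded}$, then every $\varepsilon_k$ is zero. Thus $U_k$ is independent of $X_k$, and $f_k(X_k)=O(U_k)X_k+b(U_k)$ almost surely. Fixing a typical value of $U_k$ gives $f_k(x)=Ox+b$ almost everywhere, and the power constraint forces $b=0$. Conversely, the fusion center can undo any fixed orthogonal map. ∎

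### G. Proof of Theorem 3

Drop the index $k$. The outputs of the other nodes have a sufficient statistic $Z=\sqrt T\,\theta+\text{noise}$. Fix $\eta>0$ and let $d=1/(1+\eta)$.

**Encoding.** By the spherical form of the Gaussian source coding theorem [20], there are codebooks of $\lceil(1+\eta)^{n/2}\rceil$ points on the sphere of radius $\sqrt{n(1-d)}$ with the following property. If $\hat x(U)$ is the codeword nearest to $X$ and $E=X-\hat x(U)$, then $|E|^2/n\to d$ in $L^1$. Consequently, $\langle E,X\rangle/n\to d$ and $\langle E,\hat x(U)\rangle/n\to0$ in $L^1$.

Assign independent Haar orthogonal matrices $O_u$ to the indices, and transmit
$$S=\alpha_nO_UE,\qquad \alpha_n=(n/\mathbb E|E|^2)^{1/2}.$$
The power constraint holds for every choice of the matrices.

**Finding the index.** Fix a fading state in which the node has channel SNR $\gamma$, and put
$$x=\frac{\rho^2\gamma}{1+\gamma}=\frac{s(\gamma)}{1+s(\gamma)},\qquad \tau=\frac T{1+T}.$$
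The fusion center selects the index $u$ that maximizes $\langle O_u^{\rm T}Y,Z\rangle$.

For $u=U$, the cosine of the angle between these vectors tends in probability to $\sqrt{dx\tau}$. For $u\ne U$, the direction of $O_u^{\rm T}Y$ is uniform and independent of $Z$. Its cosine with $Z$ exceeds a given $c\in(0,1)$ with probability at most $(1-c^2)^{(n-1)/2}$. By the union bound, the error probability tends to zero if $(1+\eta)(1-dx\tau)<1$, that is, if $x\tau>\eta$.

**Estimation.** Given $U$, form
$$\tilde X=\hat x(U)+\frac{\sqrt{\gamma d}}{1+\gamma}\,O_U^{\rm T}Y.$$
Both $\mathbb E|\tilde X|^2/n$ and $\mathbb E\langle\tilde X,X\rangle/n$ tend to $1-d/(1+\gamma)$. These are the second moments of the estimate of $X$ from an uncoded node at channel SNR $\gamma+\eta(1+\gamma)$. Also, $\theta-\rho X$ and the noise in $Z$ are independent of $(X,\tilde X)$. Hence a linear combination of $\tilde X$ and $Z$ has limiting distortion
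$$\frac1{1+T+s(\gamma+\eta(1+\gamma))}.$$
Project the estimate onto the ball of radius $2\sqrt n$. When $x\tau>\eta$, index errors and the event $|\theta|>2\sqrt n$ then add only $o(1)$ to the distortion. When $x\tau\le\eta$, use $Z$ alone, which gives distortion $1/(1+T)$.

**Averaging.** Since $D(\boldsymbol\gamma)\le1$, the reverse Fatou lemma applies to the average over the fading. Averaging also over the matrices, we obtain
$$\limsup_{n\to\infty}\mathbb E\bar D\le\bar D_{\rm Uncoded}-g(\eta)+l(\eta),$$
where
$$g(\eta)=\mathbb E\left[\left(\frac1{1+T+s(\Gamma)}-\frac1{1+T+s(\Gamma+\eta(1+\Gamma))}\right)\mathbf 1\{x\tau>\eta\}\right],$$
$$l(\eta)=\mathbb E\left[\left(\frac1{1+T}-\frac1{1+T+s(\Gamma)}\right)\mathbf 1\{x\tau\le\eta\}\right]\le\mathbb E\big[x\,\mathbf 1\{x\tau\le\eta\}\big].$$

Let $p<\infty$ be the left side of (14), and let $F$ be the distribution function of $\tau$. Then $\tau>0$ almost surely, $F(y)/y$ is bounded, and $\limsup_{y\downarrow0}F(y)/y=p$. Since $x$ and $\tau$ are independent,
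$$\limsup_{\eta\downarrow0}\frac{l(\eta)}\eta\le\limsup_{\eta\downarrow0}\mathbb E\left[\frac{F(\eta/x)}{\eta/x}\mathbf 1\{x>0\}\right]\le p.$$
By Fatou's lemma, $\liminf_{\eta\downarrow0}g(\eta)/\eta$ is at least the right side of (14). Hence $g(\eta)>l(\eta)$ for small $\eta$. For large $n$, some choice of the matrices then gives $\bar D<\bar D_{\rm Uncoded}$.

Finally, for small $y$, the event $T\le y$ implies $H_k\le Cy$, with $C$ depending on the observation SNRs. Thus $\Pr(H_k\le x)=o(x)$ implies $p=0$, and (14) holds if $\Pr(\Gamma_k>0)>0$. ∎
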